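# Kernel-Based Regularization Cannot Preserve Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic theory restricts the shape of unknown functions, but kernel ridge inference at a fixed penalty concerns their regularized versions. We ask whether any kernel makes regularization preserve monotonicity, convexity, or another sign restriction on a derivative. We allow every dimension, every portfolio payoff operator, and every universal kernel that reproduces the tested derivative. Under a nondegeneracy condition, preservation at arbitrarily small penalties forces all fitted derivatives to be locally proportional wherever the payoffs are informative. Preservation therefore fails at all small penalties once the derivative is identified on some open set. For monotone regression on a line, three design points suffice. Wald tests built on the regularized function then have asymptotic size one as tests of the economic hypothesis. The smoothness conditions on the kernel and on the payoffs are sharp in the Sobolev scale.

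## 1 Introduction

Suppose that a nonparametric test finds Treasury premia to be falling at long maturities. Is this evidence against liquidity preference? If a fitted call price is significantly concave in the strike, is there an arbitrage? Every nonparametric fit involves smoothing, so the answer depends on whether smoothing can create the violation. If it cannot, a rejection carries over to the underlying relationship whatever the size of the bias.

This question is central to the approach of Sen (2025). That paper estimates a function from the payoffs it generates, by ridge regression in a reproducing kernel Hilbert space (RKHS). It derives a one-sided Wald test for derivative inequalities that is valid under serial dependence at any fixed penalty. Its null hypothesis concerns the regularized target, and its Proposition 4.10 shows that a strictly positive derivative keeps its sign when the penalty is small enough. How small depends on the unknown function, and the boundary of the null is left undecided. For a rejection to count against the theory, the kernel and penalty must map *every* function with the predicted shape to a target with that shape.

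We show that, outside degenerate models, no kernel suited to derivative inference has this property at small penalties. The shape-preserving penalties form a half-line. If it extends to zero, all fitted derivatives are proportional along every segment to which the payoffs are sensitive (Theorem 3.4). This result needs neither identification nor a source condition. It rules out preservation whenever the derivative is identified on some open set. In a univariate model that detects kinks, it limits a monotonicity-preserving fit to two parameters and a convexity-preserving fit to three (Theorem 3.5). Gaussian process posterior means and smoothing splines are covered whenever their function spaces reproduce the derivative. For smoother kernels, we also show that the violation occurs at any prespecified identified point and has the order of the worst-case bias (Theorem 4.2).

The argument compares two rates. If shape is preserved, regularization acts on derivatives as a positive resolvent, which displaces the level of a fitted derivative by only about $\sqrt\lambda$. The derivative reproducing property, however, makes the regularization weights of order $o(\lambda^{-1/2})$, so they must be spread more widely. The two requirements are compatible only if the level is constant.

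Smoothing with nonnegative weights on the derivative underlies the procedures of Chaudhuri and Marron (2000), Dümbgen and Spokoiny (2001), Schmidt-Hieber et al. (2013), and Chetverikov (2019). Mukerjee (1988) and Pinelis (2020) study which classical kernel averages preserve monotonicity. Other tests control the approximation error through smoothness conditions (Fang and Seo, 2021; Breunig and Chen, 2024). Kretschmann et al. (2024) note that a regularized test needs no bias correction when the bias has a known favorable sign, and otherwise use a prior norm bound. Mammen and Thomas-Agnan (1999) and Aubin-Frankowski and Szabó (2020) impose shape during estimation.

The closest negative results use special structure. Silverman (1984) shows that the equivalent kernel of the cubic smoothing spline changes sign, in line with the saturation of positive operators (Korovkin, 1960). Miyajima and Okazawa (1986) show that differential operators generating positive semigroups have order at most two. The criteria of Beurling and Deny (1959) and Ouhabaz (1996) express invariance of a cone through the metric projection onto it. They can settle direct regression, where that projection visibly creates kinks. In our setting the penalty need not be a differential operator, the payoff may be indirect and noninjective, and the projection is unknown. We know of no earlier result in this generality. Our proof borrows excessive measures and time reversal from potential theory (Blumenthal and Getoor, 1968), and level-set truncation from the theory of Sobolev inequalities (Bakry et al., 1995).

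Section 2 sets out the framework. Section 3 contains the main theorems, Section 4 draws their consequences for testing, and Section 5 concludes. Proofs are in the Appendix.

## 2 General framework

**Notation.** Let $\mathcal X=[0,1]^d$ and $D=D^{\boldsymbol\alpha}$ for a nonzero multi-index, with coordinates ordered so that $\alpha_1\ge1$. Write $x=(s,r)$ with $s\in[0,1]$. A *segment* is a set $I\times\{r\}$ with $I$ a nondegenerate interval. When $d=1$, the variable $r$ is absent and $k=\alpha_1$.

Let $\mathscr B$ be the Banach space of functions with continuous derivatives $D^{\boldsymbol\beta}$ for all $\boldsymbol\beta\le\boldsymbol\alpha$. Iterated integration shows that $D$ maps $\mathscr B$ onto $C(\mathcal X)$. The shape restriction is the cone
$$\mathcal C=\{h\in\mathscr B: Dh\ge0\text{ on }\mathcal X\}.$$

### 2.1 Payoffs and the regularized target

As in Sen (2025), a function $h$ generates a payoff $Jh=\mathscr R(h;Z)$, where $Z\sim\mathbb P$. We take $J:\mathscr B\to L^2_{\mathbb P}$ to be bounded and linear. Estimation takes place in an RKHS $\mathscr H$.

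**Assumption 1 (Universal kernel with derivative evaluations).** $\mathscr H$ is continuously and densely embedded in $\mathscr B$. The representer $\phi_x\in\mathscr H$ of $h\mapsto Dh(x)$ is continuous in $x$.

Apart from density, this is the derivative reproducing property of Zhou (2008). The assumption holds for the Gaussian kernel and for Matérn kernels with smoothness parameter above $|\boldsymbol\alpha|$. It also holds for their tensor products with continuous universal kernels in the undifferentiated coordinates.

Let $J^*$ be the adjoint of the restriction of $J$ to $\mathscr H$. On $\mathscr H$, put $\Sigma=J^*J$ and $\Sigma_\lambda=\Sigma+\lambda I$. If $Y=Jh+\varepsilon$ with $\varepsilon$ orthogonal to every payoff, the regularized target is
$$S_\lambda h=\operatorname*{argmin}_{f\in\mathscr H}\big\{\|Y-Jf\|^2+\lambda\|f\|_{\mathscr H}^2\big\}=\Sigma_\lambda^{-1}J^*Jh .$$
For each $\lambda>0$, these targets form a dense subspace of $\mathscr H_0=\operatorname{Ker}(\Sigma)^\perp$.

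Unpenalized terms, such as an intercept, need no separate treatment. Suppose that the penalty is a squared seminorm $|f|^2$ and that $\|Jf\|^2+|f|^2$ is an equivalent squared Hilbert norm. For $\lambda<1$, the solution is then $(1-\lambda)^{-1}$ times the ridge solution for that norm at penalty $\lambda/(1-\lambda)$.

### 2.2 Contrasts

We call $U\in L^2_{\mathbb P}$ a *contrast* if $\mathbb E[U\,Jh]=0$ whenever $Dh=0$. The moment $\mathbb E[UY]$ then carries information about $h$ only through $Dh$.

**Assumption 2 (Bounded weights).** There are a finite measure $m$ on $[0,1]^{d-1}$ and a constant $A$ such that every contrast has a Borel weight $w_U$ with
$$\mathbb E[U\,Jh]=\iint Dh(s,r)\,w_U(s,r)\,ds\,m(dr),\qquad h\in\mathscr B,$$
$$\|w_U\|_{1,\infty}:=\int\operatorname*{ess\,sup}_s|w_U(s,r)|\,m(dr)\le A\|U\|.$$
For $m$-almost every $r$, the function $w_U(\cdot,r)$ is continuous at almost every $s$.

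Write $\nu=ds\otimes m$. The weight $w_U$ is unique up to $\nu$-null sets and is therefore linear in $U$.

**Assumption 3 (Nondegeneracy).** $J\phi_x\ne0$ for every $x\in\mathcal X$.

If $J\phi_x=0$, every fit has zero derivative at $x$ regardless of the responses, and the Wald statistic at $x$ is undefined. Assumption 3 excludes only this case. It holds automatically when $J$ is injective on $\mathscr H$.

### 2.3 Examples

A *portfolio payoff* has the form $\mathscr R(h;Z)=\int h\,d\omega$, where $\omega=\omega_Z$ is a random signed measure with $\mathbb E[|\omega|(\mathcal X)^2]<\infty$.

**Example 2.1 (Regression, portfolios, and options).** Direct regression has $\omega=\delta_X$. A characteristic-managed portfolio, long-only or long–short, has $\omega=\sum_i\omega_i\delta_{x_i}$. So does a coupon bond priced by a discount curve. The net payoff of the continuous option strip of Carr and Madan (2001) has $\omega=\delta_R-\mathbb Q$, where $R$ is a bounded return and $\mathbb Q$ is its conditional pricing measure.

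**Proposition 2.2 (Portfolio payoffs).** *Every portfolio payoff satisfies Assumption 2.*

The law of the portfolio is otherwise unrestricted. It may be singular, discrete, or the empirical law of a finite sample.

## 3 Shape preservation

### 3.1 The critical penalty

We say that $\lambda$ *preserves shape* if $S_\lambda\mathcal C\subset\mathcal C$. A standard resolvent expansion orders the penalties.

**Proposition 3.1 (Critical penalty).** *Under Assumption 1, there is $\lambda^\star\in[0,\infty]$ such that $\lambda>0$ preserves shape if and only if $\lambda\ge\lambda^\star$.*

**Example 3.2 (A flat premium becomes hump-shaped).** Consider direct regression with $D=\partial_s$, where the first coordinate of $X$ is not constant. Let
$$\mathcal K(x,x')=\kappa(|s-s'|)\,\mathcal K_2(r,r')$$
satisfy Assumption 1, with $\kappa'<0$ on $(0,1]$, $\mathcal K_2>0$, and $\mathcal K(x,x)=1$. The target $f=S_\lambda1$ satisfies
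$$\|f\|_\infty\le\|f\|_{\mathscr H}\le\frac1{2\sqrt\lambda},\qquad \lambda\,\partial_sf(x)=\mathbb E\big[(1-f(X))\,\partial_s\mathcal K(x,X)\big].$$
For $\lambda>1/4$, the target therefore rises at $s=0$ and falls at $s=1$. Proposition 3.1 gives $\lambda^\star=\infty$. The kernels in the Treasury applications of Sen (2025) have this form. This does not show that the humps reported there are spurious, but it shows that regularization alone can produce a hump.

In this example the failure comes from shrinking the level, and a free intercept removes that cause. The next subsection shows that neither an intercept nor a redesigned kernel removes the failure itself.

### 3.2 Rigidity and impossibility

**Definition 3.3 (Rigid segment).** A segment is *rigid* if the restrictions to it of the functions $Df$, $f\in\mathscr H_0$, span a space of dimension at most one.

On a rigid segment, the data can change the fitted derivative only by a scalar multiple, however small the penalty.

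**Theorem 3.4 (Rigidity).** *Let Assumptions 1–3 hold, and suppose that shape is preserved along some sequence $\lambda\downarrow0$. Then, for every contrast $U$ and $m$-almost every $r$, each segment $I\times\{r\}$ with*
$$\operatorname*{ess\,inf}_{s\in I}|w_U(s,r)|>0$$
*is rigid.*

**Theorem 3.5 (Impossibility).** *Under Assumptions 1–3, $\lambda^\star>0$ in each of the following cases.*

1. *The derivative is identified on some nonempty open set $O\subset\mathcal X$. That is, $h\in\mathscr H$ and $Jh=0$ imply $Dh=0$ on $O$.*
2. *$d=1$, $\operatorname{rank}\Sigma\ge k+2$, and the payoff is a portfolio payoff supported in $[a,b]$. For all but countably many $s\in(a,b)$, the payoff of the kink $x\mapsto(x-s)_+^{k-1}$ differs from that of every polynomial of degree less than $k$.*
3. *$d=1$ and the payoff is direct regression with at least $k+2$ points in the support of the design.*
4. *$d=1$, $\operatorname{rank}\Sigma\ge k+2$, and the functions in $\mathscr H$ are real analytic.*

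Here $(x-s)_+^0=\mathbf 1\{x>s\}$. The kernel may be chosen with full knowledge of the payoff operator. Case 1 permits any degree of ill-posedness, and Cases 2–4 require no identification. Applied to an empirical design, Case 3 concerns the finite-sample estimator, and hence the posterior mean under a centered Gaussian process prior. At every small penalty, some noiseless data with the prescribed shape produce a fit that violates it.

### 3.3 Sharpness

Let $d=1$, $e_0=1$, $e_j(s)=\sqrt2\cos(\pi js)$ for $j\geq1$, and $\gamma_j=1+\pi^2j^2$. Write $c_j(h)=\int h^{(k)}e_j$. For $0\le\theta\le1$ and independent random signs $\epsilon_j,\epsilon_j'$, define
$$\|h\|_{\mathscr H}^2=\sum_{j<k}h^{(j)}(0)^2+\sum_{j\ge0}\gamma_j^\theta c_j(h)^2,\qquad Jh=\sum_{j<k}\epsilon'_jh^{(j)}(0)+\sum_{j\ge0}\epsilon_j\gamma_j^{(\theta-1)/2}c_j(h).$$

**Proposition 3.6 (Sharpness of the assumptions).**

1. *In this model, $J$ is injective and every penalty preserves shape. Assumption 1 holds for $\theta>1/2$, and Assumption 2 holds for $\theta<1/2$.*
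2. *In direct regression on $[0,1]$ with an atomless design, the penalty $\lambda\int(f')^2$ with a free intercept preserves monotonicity for every $\lambda>0$.*

By Part 1, neither of the first two assumptions can be weakened by any positive order of Sobolev smoothness. Part 2 is a classical maximum principle. It shows that ridge regression can preserve monotonicity in a space too rough to have bounded derivative evaluations.

## 4 Consequences for shape inference

### 4.1 Asymptotic size of the Wald test

Let $W_T$ be the one-sided Wald statistic of Sen (2025) at a fixed penalty and a fixed finite grid. Proposition 4.9 of that paper states that $W_T\to\infty$ in probability if the regularized target has a negative derivative at some grid point. Its conditions are as follows:

- The responses and the Riesz representers of the payoffs form a bounded, strictly stationary process.
- Its strong mixing coefficients are $O(j^{-\gamma})$ for some $\gamma>2$.
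- The Bartlett bandwidth diverges and is $o(T^{1/4})$.
- The long-run covariance of the derivative estimates is positive definite.

**Corollary 4.1 (Asymptotic size one).** *In any case of Theorem 3.5, let $0<\lambda<\lambda^\star$. There is $h\in\mathscr H$ with $Dh>0$ throughout $\mathcal X$ and $DS_\lambda h<0$ on a nonempty open set. If the data are generated by $h$, the grid meets this set, and the conditions above hold, then the Wald test rejects with probability tending to one. When $\Sigma$ is compact and injective, $h$ can be a finite combination of eigenfunctions of $\Sigma$.*

Every sufficiently fine grid meets the open set. In the injective case, the offending function has the predicted shape strictly, is identified, and satisfies every source condition.

### 4.2 Violations at prespecified points

Fix $\xi\in\mathcal X$. The worst-case bias at $\xi$ without any shape restriction is
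$$b(\lambda)=\sup_{\|h\|_{\mathscr H}\le1}|D(S_\lambda h-h)(\xi)|=\lambda\|\Sigma_\lambda^{-1}\phi_\xi\|_{\mathscr H}.$$

**Theorem 4.2 (Order of the violation).** *Let Assumption 1 hold and $\phi_\xi\in\mathscr H_0\setminus\operatorname{Im}\Sigma$. Suppose that $\mathscr H$ embeds continuously and densely in $C^{|\boldsymbol\alpha|+2}(\mathcal X)$. If $\xi$ is a vertex of $\mathcal X$, such an embedding in $C^{|\boldsymbol\alpha|+1}(\mathcal X)$ suffices.*

1. *There is $c>0$ such that, for all sufficiently small $\lambda$,*
$$-b(\lambda)\le\inf_{h\in\mathcal C,\ \|h\|_{\mathscr H}\le1}DS_\lambda h(\xi)\le-c\,b(\lambda).$$
2. *For every sequence $\lambda_j\downarrow0$, there is a single $h\in\mathcal C\cap\mathscr H$ with $Dh(\xi)=0$ and $DS_{\lambda_j}h(\xi)<0$ for infinitely many $j$.*

The condition $\phi_\xi\in\mathscr H_0$ says that $Dh(\xi)$ is identified. The condition $\phi_\xi\notin\operatorname{Im}\Sigma$ is automatic under Assumption 2, since $\phi_\xi=\Sigma f$ would make $Jf$ a contrast whose weight is a point mass. The theorem does not otherwise use Assumption 2. It covers interior points for the Gaussian kernel, and endpoint slopes for the univariate Matérn-5/2 kernel.

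By Part 1, the null hypothesis reduces the adverse bias by at most a constant factor. Part 2 addresses the boundary case left undecided in Sen (2025, Proposition 4.10): a fixed function satisfying the theory can violate it after arbitrarily weak regularization.

## 5 Conclusion

The derivative reproducing property makes kernel ridge regression convenient for shape inference. Outside degenerate models, the same property prevents it from preserving shape at small penalties. Tests of the regularized target remain valid for that target. To carry a rejection over to the economic relationship, one must account for the bias, verify preservation at the chosen penalty, or regularize differently.

Our results do not give the value of $\lambda^\star$ in general. They also leave aside positivity of the function itself, and Theorems 3.4 and 3.5 do not cover payoffs that evaluate the tested derivative at individual points.

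## References

Aubin-Frankowski, P.-C. and Z. Szabó (2020). Hard shape-constrained kernel machines. *Advances in Neural Information Processing Systems* 33.

Bakry, D., T. Coulhon, M. Ledoux, and L. Saloff-Coste (1995). Sobolev inequalities in disguise. *Indiana University Mathematics Journal* 44.

Beurling, A. and J. Deny (1959). Dirichlet spaces. *Proceedings of the National Academy of Sciences* 45.

Blumenthal, R. M. and R. K. Getoor (1968). *Markov Processes and Potential Theory*. Academic Press.

Breunig, C. and X. Chen (2024). Adaptive, rate-optimal hypothesis testing in nonparametric IV models. *Econometrica* 92.

Carr, P. and D. Madan (2001). Optimal positioning in derivative securities. *Quantitative Finance* 1.

Chaudhuri, P. and J. S. Marron (2000). Scale space view of curve estimation. *Annals of Statistics* 28.

Chetverikov, D. (2019). Testing regression monotonicity in econometric models. *Econometric Theory* 35.

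Dümbgen, L. and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29.

Fang, Z. and J. Seo (2021). A projection framework for testing shape restrictions that form convex cones. *Econometrica* 89.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*. Hindustan Publishing.

Kretschmann, R., D. Wachsmuth, and F. Werner (2024). Optimal regularized hypothesis testing in statistical inverse problems. *Inverse Problems* 40.

Mammen, E. and C. Thomas-Agnan (1999). Smoothing splines and shape restrictions. *Scandinavian Journal of Statistics* 26.

Miyajima, S. and N. Okazawa (1986). Generators of positive $C_0$-semigroups. *Pacific Journal of Mathematics* 125.

Mukerjee, H. (1988). Monotone nonparametric regression. *Annals of Statistics* 16.

Ouhabaz, E. M. (1996). Invariance of closed convex sets and domination criteria for semigroups. *Potential Analysis* 5.

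Pinelis, I. (2020). Monotonicity preservation properties of kernel regression estimators. arXiv:2007.01757.

Schmidt-Hieber, J., A. Munk, and L. Dümbgen (2013). Multiscale methods for shape constraints in deconvolution. *Annals of Statistics* 41.

Sen, R. (2025). Kernel-based nonparametric tests for shape constraints. arXiv:2510.16745.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Annals of Statistics* 12.

Zhou, D.-X. (2008). Derivative reproducing properties for kernel methods in learning theory. *Journal of Computational and Applied Mathematics* 220.

# Appendix

## A Proofs for Section 2

*Proof of Proposition 2.2.* We may assume $\mathbb E|\omega|\ne0$. Let $A^2=\mathbb E[|\omega|(\mathcal X)^2]$. The signed measure $\omega_U=\mathbb E[U\omega]$ has total variation at most $A\|U\|$ and is absolutely continuous with respect to $\mathbb E|\omega|$.

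Split $x=(y,v)$, where $y$ collects the coordinates with $\alpha_i\ge1$. Let $\bar m$ be the normalized $v$-marginal of $\mathbb E|\omega|$. Disintegration gives $\omega_U(dy,dv)=\omega_{U,v}(dy)\,\bar m(dv)$ with $\int\|\omega_{U,v}\|_{TV}\,\bar m(dv)\le A\|U\|$. Put
$$G(y,t)=\prod_{i:\alpha_i\ge1}\frac{(y_i-t_i)_+^{\alpha_i-1}}{(\alpha_i-1)!}\in[0,1].$$
For $h\in\mathscr B$, the function $\tilde h(y,v)=\int G(y,t)\,Dh(t,v)\,dt$ lies in $\mathscr B$ and has $D\tilde h=Dh$. If $U$ is a contrast, Fubini's theorem yields
$$\mathbb E[U\,Jh]=\int\tilde h\,d\omega_U=\iint Dh(t,v)\,w_U(t,v)\,dt\,\bar m(dv),$$
where $w_U(t,v)=\int G(y,t)\,\omega_{U,v}(dy)$. This weight is bounded by $\|\omega_{U,v}\|_{TV}$ and has bounded variation in $t_1$. Take $m$ to be the product of $\bar m$ and Lebesgue measure on the remaining coordinates of $t$. ∎

## B Proofs for Section 3

The spectral theorem gives, for $0<\lambda<\mu$,
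$$(\mu-\lambda)S_\lambda S_\mu=(\mu-\lambda)S_\mu S_\lambda=\mu S_\mu-\lambda S_\lambda,\qquad S_\mu=\frac\lambda\mu\sum_{n\ge0}\Big(1-\frac\lambda\mu\Big)^nS_\lambda^{n+1}.\tag{B.1}$$
Each $S_\lambda$ is a contraction on $\mathscr H$ and is bounded from $\mathscr B$ to $\mathscr H$, so these identities extend to $\mathscr B$ by density. Density also provides $h_+\in\mathscr H$ with $Dh_+\ge1$.

*Proof of Proposition 3.1.* Since $\mathcal C$ is a closed convex cone, the series in (B.1) shows that preservation at $\lambda$ implies preservation at every $\mu>\lambda$. The set of preserving penalties is closed in $(0,\infty)$ because $\lambda\mapsto S_\lambda h$ is continuous. ∎

### B.1 The positive resolvent

**Lemma B.1.** *Let Assumptions 1–3 hold and $\lambda^\star=0$. Then $Q_\lambda(Dh)=DS_\lambda h$ defines a positive operator on $C(\mathcal X)$, which we identify with a kernel $Q_\lambda(x,dx')$. It has the following properties.*

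1. *$Q_\lambda1\le M$ for a constant $M$, and the first identity in (B.1) holds with $Q$ in place of $S$.*
2. *The continuous function $g=Q_11$ is strictly positive.*
3. *There is a nondecreasing function $\eta$ with $\eta(0+)=0$ such that, for every finite positive measure $\beta$,*
$$\Big\|\frac{d(\beta Q_\lambda)}{d\nu}\Big\|_{1,\infty}\le\frac{\eta(\lambda)}{\sqrt\lambda}\,\beta(\mathcal X).\tag{B.2}$$

*Proof.* Put $U_{\lambda,x}=J\Sigma_\lambda^{-1}\phi_x$, so that $DS_\lambda h(x)=\mathbb E[U_{\lambda,x}Jh]$. If $Dh=0$, then $\pm h\in\mathcal C$, and hence $DS_\lambda h=0$. Thus $Q_\lambda$ is well defined and positive, and each $U_{\lambda,x}$ is a contrast.

*1.* We have $Q_\lambda1\le DS_\lambda h_+\le\max_x\|\phi_x\|_{\mathscr H}\|h_+\|_{\mathscr H}=:M$. The identity follows by applying $D$ to (B.1).

*2.* If $g(x)=0$, then $Q_1(x,\cdot)=0$, so $\langle S_1\phi_x,h\rangle_{\mathscr H}=0$ for every $h\in\mathscr H$. This gives $\Sigma\phi_x=0$, contrary to Assumption 3.

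*3.* The integral $U=\int U_{\lambda,x}\,\beta(dx)$ is a contrast, and $\beta Q_\lambda=w_U\nu$. Hence (B.2) holds with
$$\eta(\lambda)=A\sup_{t\le\lambda}\sup_x\sqrt t\,\|U_{t,x}\|.$$
Now $t\|U_{t,x}\|^2=\langle\phi_x,t\Sigma\Sigma_t^{-2}\phi_x\rangle_{\mathscr H}$. The operators $t\Sigma\Sigma_t^{-2}$ have norm at most $1/4$ and converge strongly to zero as $t\downarrow0$. The convergence is uniform on the compact set $\{\phi_x:x\in\mathcal X\}$, so $\eta(0+)=0$. ∎

### B.2 Proof of rigidity

**Lemma B.2.** *In the setting of Lemma B.1, let $\beta$ be a probability measure and write $\pi=\beta Q_1=w\nu$. For $m$-almost every $r$, each function $Df/g$ with $f\in\mathscr H_0$ is constant on every segment $I\times\{r\}$ with $\operatorname{ess\,inf}_Iw(\cdot,r)>0$.*

*Proof.* Fix a monomial $p$ on $\mathcal X$ and put $u=Q_1p/g$. Since $0\le p\le1$, the function $u$ is continuous with values in $[0,1]$. Throughout, $0<\lambda\le1/2$, and $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$.

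*Step 1: an energy bound.* Lemma B.1 gives $(1-\lambda)Q_\lambda Q_1=(1-\lambda)Q_1Q_\lambda=Q_1-\lambda Q_\lambda$. Therefore
$$(1-\lambda)Q_\lambda g\le g,\qquad(1-\lambda)Q_\lambda(ug)\ge ug-M\lambda,\qquad(1-\lambda)\pi Q_\lambda=\pi-\lambda\beta Q_\lambda\le\pi.\tag{B.3}$$
Let $\rho_\lambda(dx,dx')=\pi(dx)Q_\lambda(x,dx')$. Expanding the square and using (B.3) and $\pi(\mathcal X)\le M$,
$$\begin{aligned}(1-\lambda)\int(u(x)-u(x'))^2g(x')\,d\rho_\lambda&=(1-\lambda)\int\big[u^2Q_\lambda g-2uQ_\lambda(ug)+Q_\lambda(u^2g)\big]d\pi\\&\le\int\big[u^2g-2u^2g+2M\lambda+u^2g\big]d\pi\le2M^2\lambda .\end{aligned}$$
Since $\min g>0$, it follows that
$$\int(u(x)-u(x'))^2\,d\rho_\lambda\le C_0\lambda,\qquad C_0=4M^2/\min g.\tag{B.4}$$

*Step 2: time reversal.* By (B.3), $\pi Q_\lambda\le2\pi$. We may therefore define a positive operator on $L^\infty(\pi)$ by
$$P_\lambda\tau=\frac{d((\tau\pi)Q_\lambda)}{d\pi}.$$
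It satisfies $0\le P_\lambda1\le2$ and $\int\tau'P_\lambda\tau\,d\pi=\int\tau(x)\tau'(x')\,d\rho_\lambda$. The resolvent identity at $\lambda/2$ and $\lambda$ gives
$$P_{\lambda/2}-P_\lambda=P_\lambda(I-P_{\lambda/2}).\tag{B.5}$$
Moreover, $\pi Q_\lambda-\pi=\lambda(\pi-\beta Q_\lambda)/(1-\lambda)$ has total variation at most $4M\lambda$. As $|P_\lambda1-1|\le1$, we obtain $\|P_\lambda1-1\|_\pi^2\le4M\lambda$.

The Cauchy–Schwarz inequality for positive operators gives
$$(P_\lambda\tau-tP_\lambda1)^2\le2\big(P_\lambda(\tau^2)-2tP_\lambda\tau+t^2P_\lambda1\big).\tag{B.6}$$
Outside one $\pi$-null set, this holds for all rational $t$, and hence for all real $t$. Taking $t=\tau(x')$ at each point $x'$ and integrating,
$$\|P_\lambda\tau-\tau P_\lambda1\|_\pi^2\le2\int(\tau(x)-\tau(x'))^2\,d\rho_\lambda.\tag{B.7}$$

*Step 3: level bands.* For $N\ge2$ and $1\le i\le N$, define the tent functions
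$$\tau_i=\Big(\frac1{2N}-\Big|u-\frac{i-1/2}N\Big|\Big)_+ .$$
At most one of them is nonzero at any point. Each is the distance from $u$ to the complement of its band $((i-1)/N,\,i/N)$. Consequently,
$$\sum_i\tau_i^2\le\frac1{4N^2},\qquad\sum_i|\tau_i(x)-\tau_i(x')|\le|u(x)-u(x')|.$$
Combining these bounds with (B.4) and (B.7) gives
$$\sum_i\|\tau_i\|_\pi^2\le\frac M{4N^2},\qquad\sum_i\|\tau_i-P_\lambda\tau_i\|_\pi^2\le C_1\lambda,\tag{B.8}$$
where $C_1=4C_0+8M$ does not depend on $N$.

*Step 4: an upper bound along lines.* For $\boldsymbol\sigma\in L^\infty(\pi)^N$, put
$$\|\boldsymbol\sigma\|_*^2=\sum_{i=1}^N\int\operatorname*{ess\,sup}_s\,(w\sigma_i^2)(s,r)\,m(dr).$$
The quantity $\|\boldsymbol\sigma\|_*$ is a mixed norm of $\sqrt w\,\boldsymbol\sigma$. It satisfies the triangle inequality and, by Fubini's theorem, is unaffected by changes on $\pi$-null sets.

By (B.6) with $t=0$, we have $w(P_\lambda\sigma_i)^2\le2wP_\lambda(\sigma_i^2)$. The function $wP_\lambda(\sigma_i^2)$ is the $\nu$-density of $(\sigma_i^2\pi)Q_\lambda$. Thus (B.2) gives
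$$\|P_\lambda\boldsymbol\sigma\|_*^2\le\frac{2\eta(\lambda)}{\sqrt\lambda}\sum_i\|\sigma_i\|_\pi^2.\tag{B.9}$$
Set $\lambda_j=2^{-j}N^{-2}$ and $\eta_N=\eta(N^{-2})$. From (B.5), (B.8), and (B.9),
$$\|P_{\lambda_0}\boldsymbol\tau\|_*^2\le\frac{M\eta_N}{2N},\qquad\|(P_{\lambda_{j+1}}-P_{\lambda_j})\boldsymbol\tau\|_*^2\le\frac{C_1\eta_N2^{-j/2}}N .$$
The square roots of these bounds are summable in $j$. Hence $\sup_j\|P_{\lambda_j}\boldsymbol\tau\|_*^2\le C_2\eta_N/N$, with $C_2$ independent of $N$.

By (B.8), $\sum_j\|P_{\lambda_j}\tau_i-\tau_i\|_\pi^2<\infty$, so $P_{\lambda_j}\tau_i\to\tau_i$ $\pi$-almost everywhere. The essential supremum is lower semicontinuous under almost everywhere convergence. Fubini's theorem and Fatou's lemma therefore yield
$$N\|\boldsymbol\tau\|_*^2\le C_2\eta_N\longrightarrow0\qquad(N\to\infty).\tag{B.10}$$

*Step 5: a lower bound along lines.* Fix a closed interval $I$ with rational endpoints and rational numbers $c,\delta>0$. Let $E$ be the set of $r$ such that $w(\cdot,r)\ge c$ almost everywhere on $I$ and $u(\cdot,r)$ has oscillation at least $\delta$ on $I$.

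For $r\in E$, the intermediate value theorem shows that $u(\cdot,r)$ attains at least $\delta N-1$ of the midpoints $(i-1/2)/N$ on $I$. For each such $i$, continuity of $\tau_i$ gives $\operatorname{ess\,sup}_s(w\tau_i^2)(s,r)\ge c/(4N^2)$. Hence
$$N\|\boldsymbol\tau\|_*^2\ge m(E)\,\frac{c(\delta N-1)}{4N},$$
and (B.10) forces $m(E)=0$.

There are countably many choices of $(p,I,c,\delta)$. Outside one $m$-null set, therefore, every $Q_1p/g$ is constant on every segment where $w$ is essentially bounded away from zero. The monomials span a dense subspace of $C(\mathcal X)$, so the same holds for $DS_1h/g$ with any $h\in\mathscr H$. Since $S_1\mathscr H$ is dense in $\mathscr H_0$, the lemma follows. ∎

*Proof of Theorem 3.4.* Proposition 3.1 gives $\lambda^\star=0$. Projecting $U$ onto $\overline{J\mathscr H}=\overline{J\mathscr B}$ leaves it a contrast with the same weight, so assume $U\in\overline{J\mathscr H}$.

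*Step 1: $U$ lies in the closed span of $\{U_{1,x}\}$.* Let $V\in\overline{J\mathscr H}$ be orthogonal to every $U_{1,x}$, and put $f_\lambda=\Sigma_\lambda^{-1}J^*V$. Then $Df_1(x)=\mathbb E[U_{1,x}V]=0$ for all $x$. Since
$$f_\lambda=f_1+\frac{1-\lambda}\lambda(f_1-S_\lambda f_1),$$
also $Df_\lambda=0$, and so $\mathbb E[U\,Jf_\lambda]=0$. As $\lambda\downarrow0$, $Jf_\lambda=JJ^*(JJ^*+\lambda I)^{-1}V\to V$. Thus $U\perp V$, which proves the claim.

*Step 2: approximation.* Choose nonzero finite combinations $U_n=\sum_ia_{ni}U_{1,x_{ni}}$ with $\sum_n\|U_n-U\|<\infty$. By Assumption 2, $\operatorname{ess\,sup}_s|w_{U_n}-w_U|(s,r)\to0$ for $m$-almost every $r$.

Let $\beta_n$ be the probability measure proportional to $\sum_i|a_{ni}|\delta_{x_{ni}}$. The function $|w_{U_n}|$ is bounded by a multiple of the density of $\beta_nQ_1$. If $|w_U(\cdot,r)|$ is essentially bounded away from zero on $I$, then so is this density for large $n$. Lemma B.2, applied to the countably many $\beta_n$, shows that $I\times\{r\}$ is rigid. ∎

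### B.3 Impossibility and sharpness

*Proof of Theorem 3.5.* Suppose that $\lambda^\star=0$. Since $g\in D\mathscr H_0$ is positive, $Df/g$ is constant on each rigid segment for every $f\in\mathscr H_0$.

*1.* For $h\in\mathscr H$, $S_\lambda h$ converges to the projection $h_0$ of $h$ onto $\mathscr H_0$, and $Dh_0=Dh$ on $O$. The space $D\mathscr H$ is dense in $C(\mathcal X)$ and $\|Q_\lambda\|\le M$. Hence $Q_\lambda v(x)\to v(x)$ for every $v\in C(\mathcal X)$ and $x\in O$.

Taking $v\ge0$ supported in $O$ shows that $Q_\lambda(x,O)>0$ for some $\lambda$ and $x$. The weight of $U_{\lambda,x}$ is thus positive on a subset of $O$ of positive $\nu$-measure. For a set of $r$ of positive $m$-measure, this subset contains a point where the weight is continuous in $s$. Theorem 3.4 then gives a rigid segment inside $O$. On that segment, all $Dh=Dh_0$ with $h\in\mathscr H$ are proportional. This contradicts the density of $D\mathscr H$.

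*2.* Let $\zeta_s$ be the payoff of $(\cdot-s)_+^{k-1}/(k-1)!$. The proof of Proposition 2.2 gives $w_U(s)=\mathbb E[U\zeta_s]$. By dominated convergence, $s\mapsto\zeta_s$ is continuous in $L^2_{\mathbb P}$ except possibly at the countably many atoms of $\mathbb E|\omega|$.

Let $s\in(a,b)$ be a continuity point at which $\zeta_s$ is not the payoff of a polynomial of degree less than $k$. The component $U$ of $\zeta_s$ orthogonal to those payoffs is a contrast with $w_U(s)=\|U\|^2>0$. By Theorem 3.4, $s$ has a rigid neighborhood.

For $f\in\mathscr H_0$, the continuous function $Df/g$ is therefore locally constant at all but countably many points of $[a,b]$. It takes countably many values there and so is constant. The restrictions of $\mathscr H_0$ to $[a,b]$ thus span at most $k+1$ dimensions. This gives $\operatorname{rank}\Sigma\le k+1$, a contradiction.

*3.* Let $a$ and $b$ be the extreme points of the support. Density of $\mathscr H$ gives $\operatorname{rank}\Sigma\ge k+2$. For $k=1$, a step at $s\in(a,b)$ is not almost surely constant. For $k\ge2$, choose $k+1$ support points including $a$ and $b$. The $k$th divided difference of the kink at these points is a B-spline evaluated at $s$, which is positive. That of a polynomial of degree less than $k$ is zero. Case 2 therefore applies.

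*4.* Since $g>0$, the weight of $U_{1,x}$ is positive at some continuity point, so there is a rigid segment. By analyticity, $D\mathscr H_0$ is one-dimensional. Hence $\operatorname{rank}\Sigma\le k+1$, a contradiction. ∎

*Proof of Proposition 3.6.* *1.* The random signs are orthonormal, so $J$ is injective. Regularization multiplies $c_j(h)$ by $(1+\lambda\gamma_j)^{-1}$. Thus $v=(S_\lambda h)^{(k)}$ solves
$$(1+\lambda)v-\lambda v''=h^{(k)},\qquad v'(0)=v'(1)=0.$$
If $h^{(k)}\ge0$, testing this equation against the negative part of $v$ shows that $v\ge0$.

For $\theta>1/2$, we have $\sum_j\gamma_j^{-\theta}<\infty$. Together with the density of cosine polynomials in $C[0,1]$, this gives Assumption 1. For $\theta<1/2$, we have $\sum_j\gamma_j^{\theta-1}<\infty$. By the Cauchy–Schwarz and Bessel inequalities, the series $w_U=\sum_j\gamma_j^{(\theta-1)/2}\mathbb E[U\epsilon_j]e_j$ then converges uniformly and is bounded by a multiple of $\|U\|$. This gives Assumption 2.

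*2.* Let $h$ be nondecreasing, $f$ its regularized target, and $F$ the design distribution. The first-order condition gives $\lambda f'(s)=\int_s^1(h-f)\,dF$, a continuous function vanishing at $0$ and $1$. Suppose that $(a,b)$ is a component of $\{f'<0\}$. On it, $h-f$ is increasing and has zero integral against $F$. Its integral over $(s,b)$ is therefore nonnegative for $s\in(a,b)$. That integral equals $\lambda f'(s)<0$, a contradiction. ∎

## C Proofs for Section 4

*Proof of Corollary 4.1.* Since $\lambda<\lambda^\star$, there are $h\in\mathcal C$ and $x$ with $DS_\lambda h(x)<0$. Adding a small multiple of $h_+$ makes $Dh>0$ throughout $\mathcal X$ and keeps this inequality. Both conditions are open in $\mathscr B$, so $h$ can be taken in any dense subspace. One such subspace is $\mathscr H$. When $\Sigma$ is compact and injective, the span of its eigenfunctions is another.

By continuity, $DS_\lambda h<0$ near $x$, and the result quoted in Section 4.1 gives $W_T\to\infty$ in probability. For a grid of $n$ points, the chi-bar-square critical value is at most the corresponding $\chi_n^2$ quantile. The rejection probability therefore tends to one. ∎

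*Proof of Theorem 4.2.* *Step 1: the direction of the bias.* Let $v_\lambda=\Sigma_\lambda^{-1}\phi_\xi/\|\Sigma_\lambda^{-1}\phi_\xi\|_{\mathscr H}\in\mathscr H_0$. The denominator diverges as $\lambda\downarrow0$, since otherwise a weak limit point of $\Sigma_\lambda^{-1}\phi_\xi$ would solve $\Sigma f=\phi_\xi$. For $f\in\mathscr H$,
$$|\langle v_\lambda,\Sigma f\rangle_{\mathscr H}|\le\frac{\|\phi_\xi\|_{\mathscr H}\|f\|_{\mathscr H}}{\|\Sigma_\lambda^{-1}\phi_\xi\|_{\mathscr H}}\longrightarrow0 .$$
Since $\operatorname{Im}\Sigma$ is dense in $\mathscr H_0$, $v_\lambda\to0$ weakly. If $h\in\mathscr H$ and $Dh(\xi)=0$, then
$$DS_\lambda h(\xi)=-b(\lambda)\langle v_\lambda,h\rangle_{\mathscr H}.\tag{C.1}$$

*Step 2: a dominating function.* Under the first embedding, set
$$\mathscr V=\{f\in\mathscr H:Df(\xi)=0,\ \nabla Df(\xi)=0\},\qquad q(x)=|x-\xi|^2.$$
Under the second, set $\mathscr V=\{f\in\mathscr H:Df(\xi)=0\}$ and $q(x)=\sum_i|x_i-\xi_i|$, which is affine on $\mathcal X$. In both cases, Taylor's theorem gives $|Df|\le L\|f\|_{\mathscr H}\,q$ for $f\in\mathscr V$ and some constant $L$.

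Choose a polynomial $p$ with $Dp=q$. A dense subspace meets each closed subspace of finite codimension densely. Hence $p$ can be approximated by elements of $\mathscr V$ in the norm of the embedding, and Taylor's theorem gives $f\in\mathscr V$ with $Df\ge q/2$. Then $h_1=2Lf$ satisfies $h_1+\mathscr F\subset\mathcal C$, where $\mathscr F$ is the closed unit ball of $\mathscr V$.

*Step 3: Part 1.* Let $\Pi$ be the orthogonal projection onto $\mathscr V$. Since $I-\Pi$ has finite rank, $\|\Pi v_\lambda\|_{\mathscr H}\to1$. The functions $h_1+\Pi v_\lambda\in\mathcal C$ have bounded norms, and their inner products with $v_\lambda$ tend to one. After normalization, (C.1) gives the upper bound. The lower bound follows from $Dh(\xi)\ge0$ and the definition of $b(\lambda)$.

*Step 4: Part 2.* The sets
$$\mathscr F_n=\{f\in\mathscr F:\langle v_{\lambda_j},h_1+f\rangle_{\mathscr H}\le0\text{ for all }j\ge n\}$$
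are closed. Let $f\in\mathscr V$ and $0<\delta<1-\|f\|_{\mathscr H}$. Then $f+\delta\Pi v_{\lambda_j}\in\mathscr F$, and $\langle v_{\lambda_j},h_1+f+\delta\Pi v_{\lambda_j}\rangle_{\mathscr H}\to\delta>0$. Thus each $\mathscr F_n$ has empty interior in $\mathscr F$. Baire's theorem provides $f\in\mathscr F\setminus\bigcup_n\mathscr F_n$, and (C.1) shows that $h=h_1+f$ has the required property. ∎
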